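\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Many Clusters in Markov Chains via Singular Subspaces of Laplacian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a stochastic matrix of order $n$. Cole and Kirkland showed that a positive singular value $\sigma$ of $I-T$ yields two sets of states, at least one of which has diagonal entry at least $1-\sigma\sqrt n$ in an associated coupling matrix. We prove that if $\sigma$ is the $k$th smallest singular value, then there is a partition into exactly $k$ clusters with diagonal entries at least $1-\delta_i$, where $(\delta_1^2+\cdots+\delta_k^2)^{1/2}\le 80\sigma\sqrt n$. Each cluster contains a state from which the chain needs $1/\delta_i$ steps on average to leave. We assume neither reversibility nor a gap in the singular values, and the partition is found in polynomial time. The bound is optimal up to the constant. We also obtain the best constant for the larger $\delta_i$ when $k=2$, and the optimal order of the bound when all states carry equal weight.
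\end{abstract}

\noindent\textbf{AMS classification numbers}: 15A18, 15B51, 60J10, 65C40.

\tableofcontents

\section{Introduction and preliminaries}

A cluster in a Markov chain is a set of states that the chain is slow to leave. Clusters model the long-lived conformations of a molecule and the communities of a network. They are commonly sought using the eigenvectors \cite{DHFS,DW} or singular vectors \cite{FMSV} of the transition matrix $T$. A proposed clustering is then judged by its \emph{coupling matrix}, whose diagonal entries are weighted probabilities of staying in each cluster for one step.

Cole and Kirkland \cite{CK} proposed using the singular value decomposition of the Laplacian $I-T$. Their main guarantee \cite[Theorem~2.18]{CK} is the following. Suppose that $T$ has order $n$ and that $1$ is a simple eigenvalue. Let $u$ be a left singular vector of $I-T$ for a singular value $\sigma>0$. Split the states by the sign of $u$, and weight them by $|u|$. Then \emph{at least one} of the two diagonal entries of the coupling matrix is at least $1-\sigma\sqrt n$. (Here $n$ may be replaced by the number of nonzero entries of $u$.) The other entry can violate this bound \cite[Example~2.21]{CK}, and the theorem makes no statement about three or more clusters. A companion note \cite{Cole} recovers $k$ clusters, but it assumes that $T$ is a perturbation of a direct sum of $k$ irreducible stochastic matrices, with the perturbation small compared with the next singular value.

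Related work weights the states by the stationary distribution. Chatterjee \cite{Chat} showed that the second smallest singular value of $I-T$ in the weighted inner product governs the convergence of empirical averages, and that it satisfies a Cheeger inequality; see also \cite{EL,Xu}. Connections with hitting times appear in \cite{Hermon,BK}. For reversible chains, Lee, Oveis Gharan and Trevisan \cite{LOT} found $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$, where $\lambda_k$ is the $k$th smallest eigenvalue of $I-T$. Li \cite{Li} recently improved this to $O(\sqrt{\lambda_k\log(k+1)})$, a bound that he reports was also obtained by Lau. For conductance the logarithm is necessary.

We strengthen the theorem of Cole and Kirkland as follows. Let $T$ be any stochastic matrix, and let $\sigma$ be the $k$th smallest singular value of $I-T$. Write $\delta(S)$ for the reciprocal of the largest mean exit time from a set $S$. Theorem~\ref{thm:main} gives a partition $S_1,\ldots,S_k$ of the states with
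\[
\max_i\delta(S_i)\le 39\,\sigma\sqrt n
\qquad\text{and}\qquad
\Big(\sum_{i=1}^k\delta(S_i)^2\Big)^{1/2}\le 80\,\sigma\sqrt n .
\]
It also gives one weight vector for which the coupling matrix of every power $T^t$ has diagonal entries at least $1-t\delta(S_i)$. Thus:
\begin{enumerate}[a)]
\item All $k$ clusters are controlled, at all times, with constants independent of $k$.
\item The order $\sigma\sqrt n$, known before for one cluster, bounds the Euclidean norm of the whole list. In particular, at least half of the clusters have $\delta(S_i)\le 80\sigma\sqrt{2n/k}$.
\end{enumerate}
These bounds are linear in $\sigma$. They concern exit times from a favourable starting state, so they are not bounds on conductance, and they do not replace those of \cite{LOT,Li}.

The main step is a statement about an arbitrary $k$-dimensional subspace of $\R^n$ (Lemma~\ref{lem:peaks}). Such a subspace contains $k$ vectors with maximum $1$ which are close to $1$ on disjoint sets, and whose squares have bounded sum at every coordinate. The idea of looking for extreme rows in a matrix of spectral vectors occurs in \cite{DW}. We select rows using the determinant criterion for optimal designs \cite{KW}, with exchange steps in the manner of Fedorov \cite{Fed}. To this we add a fixed charge for each row used, which keeps the selected rows apart. At least $k$ rows survive, because otherwise the determinant vanishes.

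\subsection{Outline}

\begin{itemize}
\item Section~\ref{sec:defs} relates exit times to coupling matrices.
\item Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} proves the main theorem.
\item Section~\ref{sec:two} treats two clusters. A simple correction to the singular vector makes both diagonal entries at least $1-\sigma\sqrt{n/2}$.
\item Section~\ref{sec:converse} proves a converse.
\item Section~\ref{sec:ones} treats equal weights. The relation between equal weights and singular vector weights was left open in \cite[Section~4]{CK}.
\item Section~\ref{sec:examples} shows that the bounds are sharp, and Section~\ref{sec:open} lists some remaining questions.
\end{itemize}

\subsection{Notation and definitions}

\begin{itemize}
\item $T=[t_{xy}]$ is a row stochastic matrix of order $n\ge2$, and $L:=I-T$.
\item The singular values of $L$ are $\sigma_1\ge\cdots\ge\sigma_n=0$. By the min-max principle, $\sigma_{n-k+1}\le a$ if and only if $\|Lf\|_2\le a\|f\|_2$ for all $f$ in some subspace of dimension $k$.
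\item The entries of a vector $f$ are written $f(x)$ or $f_x$. Its positive part is $f^+$. Inequalities between vectors are entrywise.
\item $M[R,S]$ is the submatrix with rows in $R$ and columns in $S$, and $M[S]:=M[S,S]$. Subvectors are written $f[S]$.
\item $\1$ is the all ones vector, $\1_S$ is the indicator of $S$, and $e_x$ is a standard basis vector. Logarithms are natural.
\end{itemize}

\section{Main results}

\subsection{Definitions of clustering}\label{sec:defs}

\begin{defn}[Coupling entries]
Let $S$ be a set of states, and let $w\ge0$ be a vector with $w[S]\ne0$. For a stochastic matrix $M$, put
\[
\omega_w(M;S):=\frac{w[S]^\top M[S]\1}{w[S]^\top\1}.
\]
\end{defn}

For disjoint sets $S_1,\ldots,S_k$, the numbers $\omega_w(M;S_i)$ are the diagonal entries of the coupling matrix used in \cite{DHFS,FMSV,CK}. If the weights may be chosen freely, a large entry says little: all the weight could sit on one state whose successors lie in $S$. We therefore work with a stronger notion.

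\begin{defn}[Leak rate]
For a nonempty set $S$, let $h_S:=\sum_{t\ge0}T[S]^t\1$. The entry $h_S(x)$ is the expected number of steps needed to leave $S$ from $x$. The \emph{leak rate} of $S$ is $\delta(S):=1/\max_{x\in S}h_S(x)$, where $1/\infty=0$.
\end{defn}

Enlarging a set cannot increase its leak rate. We have $\delta(S)=0$ exactly when $T[S]$ has spectral radius $1$. Otherwise $(I-T[S])^{-1}$ exists and is nonnegative, and $h_S=(I-T[S])^{-1}\1$.

The two lemmas below are standard in nature. The first produces weights from a leak rate.

\begin{lemma}\label{lem:weights}
For each nonempty set $S$ there is a probability vector $w$ on $S$ such that
\[
w^\top T[S]\le w^\top
\qquad\text{and}\qquad
\omega_w(T^t;S)\ge w^\top T[S]^t\1\ge1-t\delta(S)\quad(t=0,1,2,\ldots).
\]
\end{lemma}

\begin{proof}
If $\delta(S)=0$, take a left Perron vector of $T[S]$. Otherwise let $x$ maximise $h_S$, and put $w^\top:=\delta(S)e_x^\top(I-T[S])^{-1}$. This is a probability vector, and $w^\top-w^\top T[S]=\delta(S)e_x^\top$. Hence
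\[
w^\top T[S]^j\1-w^\top T[S]^{j+1}\1=\delta(S)e_x^\top T[S]^j\1\le\delta(S).
\]
Sum over $0\le j<t$. In both cases the remaining inequality follows from $(T^t)[S]\ge T[S]^t$.
\end{proof}

Since $w^\top T[S]\le w^\top$, there are no transitions from $\supp w$ to $S\setminus\supp w$. So if strictly positive weights are wanted, as in \cite{CK}, one may replace $S$ by $\supp w$ and keep the same inequalities.

The second lemma is a form of the maximum principle. A related estimate for eigenvectors appears in \cite{CRS}.

\begin{lemma}\label{lem:level}
Let $f\in\R^n$, let $\theta<\max f$, and let $S=\{x:f(x)>\theta\}$. Then
\[
\delta(S)\le\frac{\|Lf\|_\infty}{\max f-\theta}.
\]
\end{lemma}

\begin{proof}
We may assume that $\delta(S)>0$. Put $g=f-\theta\1$. Since $Lg=Lf$ and $g[S^c]\le0$,
\[
(I-T[S])g[S]=(Lf)[S]+T[S,S^c]g[S^c]\le\|Lf\|_\infty\1 .
\]
Multiplying by the nonnegative matrix $(I-T[S])^{-1}$ gives $g[S]\le\|Lf\|_\infty h_S$. Now take maxima.
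\end{proof}

\subsection{The singular subspace algorithm}\label{sec:alg}

Let $V$ be an $n\times k$ matrix with orthonormal columns and with rows $v_1^\top,\ldots,v_n^\top$. For a nonnegative vector $c\in\R^n$, define
\[
A(c):=\sum_{x=1}^n c_xv_xv_x^\top,
\qquad
\Psi(c):=\det A(c)\cdot e^{-\1^\top c}\cdot(7/8)^{|\supp c|}.
\]
A \emph{move} is either of the following changes to $c$.
\begin{itemize}
\item An \emph{adjustment} replaces one entry of $c$ by any nonnegative number.
\item A \emph{transfer} from $i\in\supp c$ to $x\ne i$ adds $c_i$ to $c_x$ and then sets $c_i$ to zero.
\end{itemize}
We fix the tolerance $\eta:=10^{-9}$.

\begin{algorithm}[H]
\caption{The Singular Subspace algorithm}\label{alg}
Input: An $n\times k$ matrix $V$ with orthonormal columns\\
Output: A partition of $\{1,\ldots,n\}$ into $k$ clusters
\begin{enumerate}
\item Choose $k$ rows of $V$ in turn, each as far as possible from the span of the earlier ones. Let $c$ be the indicator vector of the chosen indices.
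\item While some move multiplies $\Psi(c)$ by more than $1+\eta$, make such a move.
\item Choose distinct states $x_1,\ldots,x_k\in\supp c$. Divide the vector $VA(c)^{-1}v_{x_i}$ by one of its entries of largest modulus, and call the result $f_i$.
\item Form the \emph{cores} $C_i:=\{x:f_i(x)>38/39\}$. Return any partition $S_1,\ldots,S_k$ with $C_i\subseteq S_i$ for all $i$.
\end{enumerate}
\end{algorithm}

\subsection{Small singular values imply many clusters}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $T$ be a stochastic matrix of order $n$, let $1\le k\le n$, and let $\sigma=\sigma_{n-k+1}$. Let the columns of $V$ be orthonormal right singular vectors for the $k$ smallest singular values of $I-T$. On input $V$, Algorithm~\ref{alg} uses $O(nk^3\log^2n)$ operations, and returns a partition into $k$ nonempty sets whose leak rates $\delta_i=\delta(S_i)$ satisfy
\begin{equation}\label{eq:main}
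\max_i\delta_i\le39\,\sigma\sqrt n,
\qquad
\Big(\sum_{i=1}^k\delta_i^2\Big)^{1/2}\le80\,\sigma\sqrt n .
\end{equation}
Moreover, there is a vector $w\ge0$ such that $\omega_w(T^t;S_i)\ge1-t\delta_i$ for all $i$ and all $t\ge0$.
\end{theorem}

Here an operation is an arithmetic operation, a comparison, or an evaluation of the exponential function. The proof rests on the following lemma, in which $T$ plays no part.

\begin{lemma}\label{lem:peaks}
For every input $V$, Algorithm~\ref{alg} is well defined and can be run in $O(nk^3\log^2n)$ operations. The vectors $f_1,\ldots,f_k$ lie in the column space of $V$, and:
\begin{enumerate}[a)]
\item $\max f_i=\|f_i\|_\infty=1$ for each $i$;
\item $\sum_{i=1}^kf_i(x)^2\le4.2$ for each $x$;
\item the cores $C_1,\ldots,C_k$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever $\Psi(c)>0$, write $K=\supp c$ and
\[
z_x:=A(c)^{-1/2}v_x,\qquad r_x:=\|z_x\|_2^2,\qquad\tau_x:=c_xr_x .
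\]
Adding $t$ to $c_x$ multiplies $\det A(c)\,e^{-\1^\top c}$ by
\begin{equation}\label{eq:adjust}
(1+tr_x)e^{-t}.
\end{equation}
A transfer from $i$ to $x$ multiplies the same quantity by
\begin{equation}\label{eq:transfer}
\det(I-c_iz_iz_i^\top+c_iz_xz_x^\top)=(1-\tau_i)(1+c_ir_x)+c_i^2(z_i^\top z_x)^2 .
\end{equation}

\emph{Step 1: termination.} Suppose that $j<k$ rows have been chosen in the first step of the algorithm. Since $\sum_xv_xv_x^\top=I$, the squared distances of all $n$ rows from their span sum to $k-j$. The next row therefore has squared distance at least $1/n$. So initially $\det A(c)\ge n^{-k}$ and $\Psi(c)\ge(7/(8en))^k$.

On the other hand, $\|v_x\|_2\le1$ gives $\det A(c)\le e^{\tr A(c)}\le e^{\1^\top c}$, so $\Psi\le1$ always. Hence there are $O(k\log n)$ moves, and $|K|=O(k\log n)$ throughout.

By \eqref{eq:adjust}, the best adjustment of $c_x$ sets it either to $0$ or to $c_x+1-1/r_x$. Thus the best move can be read off from the numbers $r_x$ and $z_i^\top z_x=v_i^\top A(c)^{-1}v_x$ with $i\in K$. Computing these costs $O(nk^2\log n)$ operations per move, which gives the stated running time.

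From now on $c$ is the final vector. As $\det A(c)>0$, we have $|K|\ge k$.

\emph{Step 2: consequences of adjustments.} Put $\epsilon:=10^{-4}$, so that $(1+\eta)e^{\pm\epsilon}\le1\pm\epsilon+\epsilon^2$. We claim that
\begin{equation}\label{eq:basic}
c_i>0.42\ \text{ and }\ |r_i-1|\le\epsilon\quad(i\in K),
\qquad
r_x\le1.761\quad(1\le x\le n).
\end{equation}
Let $i\in K$. Increasing $c_i$ by $\epsilon$ shows that $1+\epsilon r_i\le(1+\eta)e^\epsilon$, so $r_i\le1+\epsilon$. Setting $c_i$ to zero shrinks the support, so
\[
(1-c_ir_i)e^{c_i}\le\tfrac78(1+\eta).
\]
If $c_i\le0.42$, the left side is at least $(1-c_i)e^{c_i}-\epsilon\ge0.58e^{0.42}-\epsilon>0.88$, a contradiction. Hence $c_i>0.42$. We may therefore decrease $c_i$ by $\epsilon$, which shows that $1-\epsilon r_i\le(1+\eta)e^{-\epsilon}$, and so $r_i\ge1-\epsilon$.

Finally, increasing any $c_x$ by $7/16$ enlarges the support by at most one. Thus
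\[
1+\tfrac7{16}r_x\le\tfrac87(1+\eta)e^{7/16}<1.7701,
\]
and \eqref{eq:basic} follows.

For $i\in K$, put $q_i:=z_i/\sqrt{r_i}$ and $a_i(x):=q_i^\top z_x$. By the definition of $A(c)$,
\begin{equation}\label{eq:frame}
\sum_{i\in K}\tau_iq_iq_i^\top=I .
\end{equation}
Together with \eqref{eq:basic}, this gives $0.42(1-\epsilon)\le\tau_i\le1$ and $c_i\le1/(1-\epsilon)$.

For the rest of the proof we index the vectors $f_i$ by their states $i\in K$. The vector $VA(c)^{-1}v_i$ equals $\sqrt{r_i}\,a_i$, and $a_i(i)^2=r_i\ge1-\epsilon$. Therefore $f_i$ is well defined, a) holds, and
\begin{equation}\label{eq:fa}
f_i(x)^2\le a_i(x)^2/(1-\epsilon).
\end{equation}
By \eqref{eq:frame} we have $\sum_{i\in K}\tau_ia_i(x)^2=r_x$. Consequently
\[
\sum_if_i(x)^2\le\frac{1.761}{0.42(1-\epsilon)^2}<4.2,
\]
which is b).

\emph{Step 3: consequences of transfers.} The right side of \eqref{eq:transfer} equals
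\begin{equation}\label{eq:transfer2}
1-\tau_i+c_i\big((1-\tau_i)r_x+\tau_ia_i(x)^2\big).
\end{equation}
A transfer never enlarges the support, so this is at most $1+\eta$. Hence
\begin{equation}\label{eq:ellipsoid}
(1-\tau_i)r_x+\tau_ia_i(x)^2\le r_i+\eta/c_i\le1+2\epsilon
\qquad(i\in K,\ 1\le x\le n).
\end{equation}
For $x=i$ there is no transfer, but then the left side is simply $r_i$.

Now let $i,j\in K$ be distinct, and put $g:=|q_i^\top q_j|$. The transfer from $i$ to $j$ shrinks the support. Since $a_i(j)^2=r_jg^2$, formula \eqref{eq:transfer2} gives
\[
1-\tau_i+c_ir_j\big(1-\tau_i(1-g^2)\big)\le\tfrac78(1+\eta).
\]
The factor $1-\tau_i(1-g^2)$ lies in $[0,1]$, and $c_ir_j\ge\tau_i-2\epsilon c_i$. So the left side is at least $1-\tau_i^2(1-g^2)-2\epsilon c_i$. It follows that
\begin{equation}\label{eq:apart}
\tau_i^2(1-g^2)\ge\tfrac18-3\epsilon=0.1247 .
\end{equation}

\emph{Step 4: the cores are disjoint.} Keep $i,j,g$ as above, labelled so that $\tau_i\le\tau_j$, and put $s:=(1-g)/(1+g)$. The largest eigenvalue of $q_iq_i^\top+q_jq_j^\top$ is $1+g$. By \eqref{eq:frame}, this forces $\tau_i\le1/(1+g)=(1+s)/2$. Using \eqref{eq:apart}, we obtain
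\[
1-\tau_i\ge\frac{1-s}2,
\qquad
s=\frac{1-g^2}{(1+g)^2}\ge\tau_i^2(1-g^2)\ge0.1247 .
\]
Fix a state $x$, and let $\theta:=\min\{|a_i(x)|,|a_j(x)|\}$. The same eigenvalue gives $2\theta^2\le(1+g)r_x$, that is,
\[
r_x\ge(1+s)\theta^2 .
\]
If $s\ge7/8$, then \eqref{eq:basic} gives $\theta^2\le1.761/1.875<0.94$. If $s<7/8$, then $s(1-s)\ge0.109$, and \eqref{eq:ellipsoid} gives
\[
1+2\epsilon\ge\theta^2\big(1+(1-\tau_i)s\big)\ge\theta^2\Big(1+\frac{s(1-s)}2\Big)\ge1.0545\,\theta^2 .
\]
In either case $\theta^2<0.9486$. By \eqref{eq:fa},
\[
\min\{f_i(x)^2,f_j(x)^2\}<0.9487<(38/39)^2 .
\]
So no state lies in two cores, which is c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each core is nonempty by Lemma~\ref{lem:peaks}~a). Every $f$ in the column space of $V$ satisfies $\|Lf\|_\infty\le\|Lf\|_2\le\sigma\|f\|_2$. Lemma~\ref{lem:level} with $\theta=38/39$ therefore gives
\begin{equation}\label{eq:each}
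\delta_i\le\delta(C_i)\le39\|Lf_i\|_\infty\le39\sigma\|f_i\|_2 .
\end{equation}
By Lemma~\ref{lem:peaks}, $\|f_i\|_2^2\le n$ for each $i$, and $\sum_i\|f_i\|_2^2\le4.2n$. Since $39\sqrt{4.2}<80$, this proves \eqref{eq:main}. To obtain $w$, apply Lemma~\ref{lem:weights} to each $S_i$ and concatenate the resulting vectors.
\end{proof}

\begin{remark}
The proof uses $\sigma$ only through the inequality $\|Lf\|_\infty\le\sigma\|f\|_2$. So $\sigma$ may be replaced in \eqref{eq:main} by the largest Euclidean norm of a row of $LV$. Suppose, for example, that each row of the corresponding $n\times k$ matrix of left singular vectors has squared norm at most $\mu k/n$. Then \eqref{eq:main} holds with $\sqrt{\mu k}$ in place of $\sqrt n$.
\end{remark}

\begin{remark}
One cannot conclude that the matrices $T[S_i]$ have spectral radius near $1$. For the directed $n$-cycle, $\sigma_{n-1}\sqrt n=2\sqrt n\sin(\pi/n)$ tends to $0$, but every proper principal submatrix is nilpotent.
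\end{remark}

\subsection{The best constant for two clusters}\label{sec:two}

For two clusters no search is needed. The argument of \cite{CK} controls both clusters once we subtract from $u$ a suitable multiple of a stationary distribution.

\begin{theorem}\label{thm:two}
Let $u$ be a unit left singular vector of $I-T$ for a singular value $\sigma>0$, and let $\pi$ be a stationary distribution of $T$. Put
\[
y:=u-(\1^\top u)\pi,\qquad S_1:=\{x:y_x>0\},\qquad S_2:=\{x:y_x<0\}.
\]
Then both sets are nonempty, and for $i=1$ and $i=2$,
\[
\omega_{|y|}(T;S_i)\ge1-\sigma\sqrt{n/2}
\qquad\text{and}\qquad
\delta(S_i)\le\sigma\sqrt{n/2}.
\]
\end{theorem}

\begin{proof}
Let $v$ be the unit vector with $Lv=\sigma u$ and $u^\top L=\sigma v^\top$. From $\pi^\top L=0$ and $L\1=0$ we get $\pi^\top u=0$, $v^\top\1=0$ and $y^\top L=\sigma v^\top$. In particular, $\|y\|_2\ge1$ and $\|v^+\|_1=\|v\|_1/2\le\sqrt n/2$.

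Since $\1^\top y=0$, the positive and negative parts of $y$ have the same sum $m$. Then $1\le\|y\|_2^2\le2m^2$, so $m\ge1/\sqrt2$ and both sets are nonempty. As $y\le0$ outside $S_1$,
\[
y[S_1]^\top(I-T[S_1])\le\sigma v[S_1]^\top\le\sigma v^+[S_1]^\top .
\]
Multiplying on the right by $\1$ gives $m(1-\omega_{|y|}(T;S_1))\le\sigma\sqrt n/2$. If $\delta(S_1)>0$, multiplying instead by $h_{S_1}$ gives $m\le\sigma\sqrt n/(2\delta(S_1))$. Both bounds for $S_1$ follow. For $S_2$, replace $u,v$ by $-u,-v$.
\end{proof}

Example~\ref{ex:star} shows that the constant $1/\sqrt2$ in the bound on leak rates is best possible, however the two sets are chosen.

\subsection{Clustering implies small singular values}\label{sec:converse}

Let $\Delta_k$ be the minimum of $\max_i\delta(S_i)$ over all partitions into $k$ nonempty sets. The analogue of $\sigma_{n-k+1}$ for the maximum norm is
\[
\beta_k:=\min_{\dim\mathcal V=k}\ \max_{0\ne f\in\mathcal V}\frac{\|Lf\|_\infty}{\|f\|_\infty}.
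\]
This number determines $\Delta_k$ up to absolute constants. The new direction of the proof uses the familiar device of averaging the chain over time, as in \cite{Chat}.

\begin{theorem}\label{thm:converse}
For every stochastic matrix and every $1\le k\le n$,
\[
\frac{\beta_k}{16}\le\Delta_k\le39\beta_k
\qquad\text{and}\qquad
\frac{\sigma_{n-k+1}}{16\sqrt n}\le\Delta_k\le39\sqrt n\,\sigma_{n-k+1}.
\]
\end{theorem}

\begin{proof}
Apply Algorithm~\ref{alg} to an orthonormal basis of a subspace attaining $\beta_k$. The first two inequalities of \eqref{eq:each} give $\Delta_k\le39\beta_k$. The other upper bound is in Theorem~\ref{thm:main}.

For the lower bounds, take a partition attaining $\Delta_k$. Let $w_i$ be the vector that Lemma~\ref{lem:weights} gives for $S_i$, extended by zeros. Fix $\lambda>4\Delta_k$, and put
\[
P:=\lambda(\lambda I+L)^{-1}=\sum_{t\ge0}\frac{\lambda}{(1+\lambda)^{t+1}}T^t .
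\]
The coefficients form a probability distribution with mean $1/\lambda$. So $P$ is an invertible stochastic matrix, and $w_i^\top P\1_{S_i}\ge1-\Delta_k/\lambda\ge3/4$.

Let $g=\sum_j\alpha_j\1_{S_j}$, and choose $i$ with $|\alpha_i|=\|g\|_\infty$. Then
\[
\|Pg\|_\infty\ge|w_i^\top Pg|\ge\big(\tfrac34-\tfrac14\big)\|g\|_\infty,
\qquad
\|LPg\|_\infty=\lambda\|g-Pg\|_\infty\le2\lambda\|g\|_\infty .
\]
The vectors $Pg$ form a subspace of dimension $k$, so $\beta_k\le4\lambda$. Letting $\lambda$ decrease gives $\beta_k\le16\Delta_k$. Finally, $\sigma_{n-k+1}\le\sqrt n\,\beta_k$ by the min-max principle.
\end{proof}

\subsection{Clustering with respect to the ones vector}\label{sec:ones}

The notion of clustering in \cite{FMSV} gives all states equal weight. Small singular values imply clustering in this sense too, provided that some states may be left out. The dependence on $\sigma$ is now only logarithmic, and Example~\ref{ex:layers} shows that this cannot be avoided.

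\begin{theorem}\label{thm:ones}
Let $\sigma=\sigma_{n-k+1}$. There are disjoint nonempty sets $R_1,\ldots,R_k$ with
\[
\omega_\1(T;R_i)\ge1-\frac{1+\log n}{\log\big(1+1/(39\sigma\sqrt n)\big)}\qquad(1\le i\le k),
\]
where the fraction is read as $0$ if $\sigma=0$. In particular, if $n\ge39$ and $\sigma\le n^{-p}$ with $p\ge3$, then $\omega_\1(T;R_i)\ge1-3/p$ for all $i$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that every set $S$ with leak rate $\delta$ has a nonempty subset $R$ with
\[
1-\omega_\1(T;R)\le\frac{1+\log|S|}{\log(1+1/\delta)}.
\]
Take $w$ from Lemma~\ref{lem:weights}. If $\delta=0$, no transition leaves $\supp w$, and we take $R=\supp w$.

Suppose that $\delta>0$. Label the states of $S$ as $1,\ldots,s$ so that $w_1\ge\cdots\ge w_s$. Put
\[
\phi:=\min_{1\le m\le s}\big(1-\omega_\1(T;\{1,\ldots,m\})\big),
\qquad
b_m:=\delta+\sum_{m<j\le s}w_j .
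\]
We may assume that $\phi>0$. Let $R=\{1,\ldots,m\}$. By Lemma~\ref{lem:weights}, the flow $\sum_{x\in R}w_xt_{xj}$ into a state $j\in S$ is at most $w_j$, and the total flow into $S^c$ is at most $\delta$. Hence
\[
w_m\,m\phi\le\sum_{x\in R}w_x\sum_{y\notin R}t_{xy}\le b_m .
\]
It follows that $b_{m-1}=b_m+w_m\le b_me^{1/(m\phi)}$. Since $b_0=1+\delta$ and $b_s=\delta$, multiplying these inequalities gives $\log(1+1/\delta)\le(1+\log s)/\phi$, as required.

Under the hypotheses of the last assertion, the denominator in the theorem is at least $(p-\frac32)\log n\ge\frac p2\log n$, and the numerator is at most $\frac32\log n$.
\end{proof}

\section{Extremal examples}\label{sec:examples}

All the chains in this section are irreducible.

\begin{example}[Sharpness of Theorems~\ref{thm:main} and~\ref{thm:two}]\label{ex:star}
Take one hub state and $k\ge2$ groups of states of sizes $m_1,\ldots,m_k$, so that $n=1+\sum_im_i$. Each group has a centre, to which its other states move with probability $1$. The centre of group $i$ moves to the hub with probability $\gamma\sqrt{m_i}$ and otherwise stays put, where $\gamma>0$ is small. The hub moves to a uniformly chosen state other than itself.

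Let $f$ equal $\alpha_i$ on group $i$ and $\bar\alpha:=\sum_im_i\alpha_i/(n-1)$ at the hub. Then
\[
\|Lf\|_2^2=\gamma^2\sum_im_i(\alpha_i-\bar\alpha)^2\le\gamma^2\|f\|_2^2 .
\]
Hence $\sigma:=\sigma_{n-k+1}$ satisfies $0<\sigma\le\gamma$.

Consider any $k$ disjoint nonempty sets, and let $\gamma\to0$. A set without a centre has leak rate at least $1/2$, which is much larger than $\sigma\sqrt n$. So suppose that each $S_i$ contains the $i$th centre. At most one set contains the hub, and every other set satisfies
\[
\delta(S_i)\ge\frac1{1+1/(\gamma\sqrt{m_i})}\ge(1-o(1))\,\sigma\sqrt{m_i}.
\]

First take $m_3=\cdots=m_k=1$, with $m_1$ and $m_2$ as equal as possible. Then
\[
\max_i\delta(S_i)\ge(1-o(1))\,\sigma\sqrt{\lfloor(n-k+1)/2\rfloor}.
\]
So both bounds in \eqref{eq:main} have the right order whenever $2\le k\le n/2$. For $k=2$ and large $n$, this also matches the constant $1/\sqrt2$ of Theorem~\ref{thm:two}.

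Next take groups of equal size. Then $k-1$ of the leak rates are at least $(1-o(1))\sigma\sqrt{(n-1)/k}$. So the Euclidean norm in \eqref{eq:main} cannot be replaced by an $\ell_p$ norm with $p<2$, unless the constant grows with $k$.
\end{example}

\begin{example}[The bound cannot be localised]
In view of \eqref{eq:main}, one might hope for $\delta(S_i)\le C\sigma\sqrt{|S_i|}$ for every $i$, with $C$ absolute. This is false. Take states $a_j,b_j^+,b_j^-$ for $1\le j\le N$, and two further states $z^+,z^-$. Put $\gamma=N^{-1/4}$, where $N\ge2$. From $a_j$ the chain moves to $b_j^+$ or $b_j^-$ with equal probability. From $b_j^\pm$ it moves to $z^\pm$ with probability $\gamma$, and otherwise to $a_j$. From $z^\pm$ it moves to a uniformly chosen $a_j$.

For $\alpha\in\R^N$ with mean $\bar\alpha$, and $\beta\in\R$, define
\[
f(a_j)=\alpha_j,\qquad f(b_j^\pm)=(1-\gamma)\alpha_j\pm\gamma\beta,\qquad f(z^\pm)=\pm\beta .
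\]
Then $\|f\|_2^2\ge\|\alpha\|_2^2+2\beta^2/\gamma^2$, while
\[
\|Lf\|_2^2=\gamma^2\|\alpha\|_2^2+2\bar\alpha^2+2\beta^2\le3\gamma^2\|f\|_2^2 .
\]
So for $k=N+1$ we have $\sigma\le\sqrt3\,N^{-1/4}$. Since $n=3k-1$, any $k$ disjoint nonempty sets include one with at most two states. The mean exit time from such a set is at most $4$. Its leak rate is thus at least $1/4$, although $\sigma\to0$.
\end{example}

\begin{example}[Sharpness of the converse]
Let $n\ge3$, and take the sets $\{1\}$ and $\{2,\ldots,n\}$. At each step the chain changes set with probability $\gamma$, and then picks a uniform state of its current set. Both sets have leak rate $\gamma$.

The space spanned by $e_1$ and $\1$ is invariant under $L$, and $L$ is the identity on its orthogonal complement. For $f=e_1-\1/n$ we have $\|Lf\|_2=\gamma\sqrt n$ and $\|f\|_2^2=(n-1)/n$. So for small $\gamma$,
\[
\sigma_{n-1}=\frac{\gamma n}{\sqrt{n-1}}\ge\sqrt n\,\Delta_2 .
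\]
Together with Example~\ref{ex:star}, this shows that both factors $\sqrt n$ in Theorem~\ref{thm:converse} are needed.
\end{example}

\begin{example}[Sharpness of Theorem~\ref{thm:ones}]\label{ex:layers}
Fix a positive integer $p$. We construct chains of arbitrarily large order with $\sigma_{n-1}\le n^{-p}$, in which one of any two disjoint nonempty sets has $\omega_\1\le1-1/(24p)$. Thus no fixed polynomial bound on $\sigma$ forces the diagonal entries for the ones vector to tend to $1$.

Put $D=2p$, choose an integer $q$ with $2^q\ge3D$, and put $N=Dq$. The states form layers numbered $-N,\ldots,N$, where layer $j$ has size $m_j=2^{\lfloor(N-|j|)/D\rfloor}$. The two end layers are single states, and
\[
n=2^q+2D(2^q-1)\le3Dm_0\le4^q .
\]
For $j\ne0$, let $j'$ be the neighbour of $j$ closer to $0$. From layer $j\neq0$, the chain moves with probability $1/2$ to a uniform state of layer $j'$, and otherwise to the end state on its own side. From layer $0$, it moves with probability $1/2$ to a uniform state of layer $0$, and with probability $1/4$ to each end state.

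Let $f$ equal $\pm(1-2^{-j})$ on layer $\pm j$, for $j\ge0$. Then $\1^\top f=0$. The vector $Lf$ vanishes on layer $0$. Elsewhere it has modulus $2^{-N-1}$, while $|f|\ge1/2$. Hence $\sigma_{n-1}\le2^{-N}\le n^{-p}$.

Of two disjoint nonempty sets, one contains at most half of layer $0$. Call it $R$, and let $\rho_j$ be the fraction of layer $j$ that it contains. Put $d_0=\rho_0$, and $d_j=(\rho_j-\rho_{j'})^+$ for $j\ne0$. Since $\rho_j(1-\rho_{j'})\ge d_j$,
\[
\1^\top T[R,R^c]\1\ge\tfrac12m_0\rho_0(1-\rho_0)+\tfrac12\sum_{j\ne0}m_j\rho_j(1-\rho_{j'})
\ge\tfrac14m_0d_0+\tfrac12\sum_{j\ne0}m_jd_j .
\]
Each $\rho_j$ is at most the sum of the $d_i$ for $i$ between $0$ and $j$ inclusive. For $i\ne0$, the layers from $i$ out to the end state on that side have total size at most $2Dm_i$. Therefore
\[
|R|=\sum_jm_j\rho_j\le3Dm_0d_0+2D\sum_{i\ne0}m_id_i\le12D\cdot\1^\top T[R,R^c]\1 .
\]
This says that $1-\omega_\1(T;R)\ge1/(12D)=1/(24p)$.
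\end{example}

\section{Open problems}\label{sec:open}

\begin{itemize}
\item \textbf{Best constants.} The constants $39$ and $80$ have not been optimised. Example~\ref{ex:star} shows that they cannot be reduced below $1/\sqrt2$ and $1$, respectively. What are their best values?

\item \textbf{Practical performance.} The tolerance $\eta$ was chosen for the proof, and it makes the constant in the running time very large. We have not tested Algorithm~\ref{alg} numerically. The theorem allows the states outside the cores to be assigned arbitrarily, and a careful assignment is likely to matter in practice.

\item \textbf{Recursive splitting.} Our algorithm uses $k$ singular vectors at once, whereas that of \cite{CK} uses one at a time. Does a recursive algorithm based on Theorem~\ref{thm:two} satisfy a bound like \eqref{eq:main}?
\end{itemize}

\end{document}
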